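\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{titlesec}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\titleformat{\section}[block]{\large\scshape\filcenter}{\thesection.}{0.5ex}{}
\titleformat{\subsection}[runin]{\bfseries}{\thesubsection.}{0.5ex}{}[.]
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{notation}[lemma]{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left(#1,#2\right)}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
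\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\val}{\mathfrak{m}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Robust Preconditioning at Almost Linear Cost for One-Sided
Photoacoustic Tomography with Arbitrary Detector Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tikhonov regularized photoacoustic tomography is shown to have a preconditioner with condition
number at most $2$ which, for every $\eps>0$, can be built from $O(\alpha^{-\eps})$ wave and
elliptic solves, where $\alpha$ is the regularization parameter. The remaining work is linear in
the number of resolved data, up to a factor $\alpha^{-\eps}$. The bounds are uniform over
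\emph{all measurable detector sets} and, for a strong enough Sobolev penalty, over \emph{all
finite sets of samples}. Neither observability nor uniqueness is required. We assume that the
sound speed is smooth, that every geodesic through the specimen meets the measurement surface at
most once and transversally, and that the support of the source is imposed by a smooth cutoff.
Solves and arithmetic are taken to be exact. For the functional with a sharp support constraint,
the same cost yields a $(1+o(1))$-approximate minimizer as $\alpha\to0$, for all sizes of the
support margin outside a set of measure $o(1)$.
\end{abstract}

\section{Introduction}\label{sec:intro}
The subject of this paper is the \emph{cost} of regularization parameter robust preconditioning
for Photoacoustic Tomography (PAT). Beigl, Scherzer, Sogn and Zulehner \cite{BSSZ} found a
preconditioner for the optimality system of PAT whose condition number is bounded independently
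of the regularization parameter $\alpha$; see \cite{BSZ} for a general theory. Their observation
set is an arbitrary measurable subset of a surface, and in contrast to \cite{CM} they need no
observability inequality. However, on the kernel of the constraints their preconditioner is the
Hessian of the Tikhonov functional itself. It is applied by a sparse direct solver in space-time,
and this step is identified in \cite{BSSZ} as the limiting one. This raises the question whether
robustness for arbitrary observation sets can be had at a cost close to that of simulating the
measurement. We answer it affirmatively for one-sided measurements.

We use the free space model of PAT. The pressure $y$ generated by a source $u$ solves
\begin{equation}\label{eq:wave}
 y''-c^2(x)\Delta y=0\quad\text{in }\R^d\times(0,T),\qquad y(0)=u,\quad y'(0)=0 .
\end{equation}
It is recorded on a hypersurface $S$ outside the specimen. The detectors, their recording times
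and their weights are described by a measure $\mu$ on $S\times(0,T)$. For data $z$ one minimizes
\begin{equation}\label{eq:tik}
 \cT_\alpha(u)=\norm{y-z}_{L^2(\mu)}^2+\alpha\norm{u}_{H^s}^2
\end{equation}
over sources supported in the specimen. The misfit and the order of the penalty in \cite{BSSZ}
correspond to $s=1$ and the surface measure of $\Gamma\times(0,T_0)$, with $\Gamma\subset S$
measurable. We assume that $c$ is smooth and that each geodesic through the specimen meets $S$
at most once, and transversally. A planar sensor in a homogeneous medium is the basic example.

Our main result, Theorem~\ref{th:main}, concerns the version of \eqref{eq:tik} in which the
support is imposed by writing $u=wv$ with a smooth cutoff $w$ and penalizing $v$. It provides a
preconditioner with condition number at most $2$. The construction uses $O(\alpha^{-\eps})$
products with the Gram operator of the data. Each product consists of an adjoint wave solve, an
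elliptic solve and a forward wave solve. The additional work is
\begin{itemize}
 \item $O(\alpha^{-d/2-\eps})$ operations for $s=1$ and any measurable $\Gamma$. At the
 resolution $h=\sqrt\alpha$ this is $O(h^{-d-2\eps})$, while a space-time grid has $h^{-d-1}$
 points;
 \item $O(M\alpha^{-\eps})$ operations for $s>d/2$ and any $M$ point samples.
\end{itemize}
The constants do not depend on $\Gamma$ or on the samples, as long as these stay in a fixed
compact set. Theorem~\ref{th:sharp} removes the cutoff from the problem. At the same cost it
minimizes \eqref{eq:tik} up to a factor $1+o(1)$ over all sources supported within distance
$\theta$ of a given set, for all $\theta$ outside a set of measure $o(1)$.

If every geodesic through the specimen is observed on an open detector set and the source is
uniquely determined, then PAT is stable \cite{SU} and standard iterations converge linearly
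\cite{HN}. If some geodesic misses the closure of the detector set, no stability estimate in
Sobolev norms holds \cite[Remark~4]{SU}. This is the situation of a planar sensor, and the
standard bound for conjugate gradients is then of order $\alpha^{-1/2}$ wave solves. The
difficulty of preconditioning inverse problems with informative data and weak regularization
is discussed in \cite{AVBG}. Pseudodifferential and hierarchical approximations of wave equation
Hessians perform well in computations \cite{Dem,Amb,HANG}, but we know of no cost bound for them
that is robust in $\alpha$ for incomplete data. For a rough $\mu$ the Hessian is in general not
a pseudodifferential operator. The closest rigorous results known to us concern kernel matrices
of \emph{elliptic} Green's functions: near linear inversion for homogeneously distributed
points \cite{SSO}, and existence of hierarchical approximate inverses for nonuniform points
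\cite{AFM}. Both rely on the fact that the kernel inverts a differential operator. The kernel
that occurs in PAT has a symbol which vanishes on an open cone.

The proof takes place on the data side, where multiplication by a coordinate commutes with the
restriction to any detector set. Its two main ingredients are the following.
Lemma~\ref{le:decay} shows that the inverse of a banded positive operator decays on a length
that is \emph{logarithmic} in the condition number, provided that its commutators with the
coordinates are small relative to the operator. The general bound of \cite{DMS} gives the square
root of the condition number. Proposition~\ref{pr:near} verifies this hypothesis at every scale
and for every admissible $\mu$, after a penalty on local polynomial moments has been added.
Several other ingredients are borrowed. Conjugation with exponential weights is due to Combes
and Thomas \cite{CT}. Smooth damping of the unknown is used to localize a data kernel in
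\cite{KP}. Compression from matrix-vector products is the peeling method of \cite{LLY}, a
multilevel use of the Woodbury formula appears in \cite{Kat}, and the computation of sparse
inverses by local least squares follows \cite{GH}.

Section~\ref{sec:trace} derives the one property of the wave equation that we need.
Section~\ref{sec:functional} introduces the functional and analyzes its Gram operator. The
preconditioner is constructed in Section~\ref{sec:precond}. Section~\ref{sec:recovery} treats
sharp support constraints and two other geometries, and discusses the limitations.

\subsection*{Basic notation}
The following objects are fixed throughout.
\begin{notation}[Sets]
Let $d\ge2$ and $D=d+1$. The set $\Omega\subset\R^d$ is open and bounded, and
$\Omega_*\subset\Omega$ is compact. The smooth embedded hypersurface $S\subset\R^d$ has positive
distance from $\Omega$. For $0<T<\infty$ we put $\Sigma=S\times(0,T)\subset\R^D$ and write its
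points as $p=(p_1,\dots,p_D)$. All measurements are taken in a compact set
$\Sigma_0\subset\Sigma$. Distances in $\R^D$ refer to the maximum norm.
\end{notation}
\begin{notation}[Operators]
We fix $s>s_0\ge0$ and put
\[
 \tau=2(s-s_0),\qquad \Lambda=(1-\Delta)^{s/2},\qquad \norm{u}_{H^s}=\norm{\Lambda u}_{L^2}.
\]
By $\Psi^k$ we denote the pseudodifferential operators on $\R^d$ with symbols in $S^k_{1,0}$
\cite[Section~18.1]{Hor}. The spaces $H^\sigma(\Sigma)$ are only used over a fixed compact part
of $\Sigma$, which we regard as a subset of a closed manifold. An operator is \emph{smoothing}
if it maps $H^{-\sigma}$ boundedly to $H^\sigma$ for all $\sigma$. Functions are identified with
multiplication operators, and $[A,A']=AA'-A'A$. The computations are real, but estimates are
made in the complexified spaces.
\end{notation}

\section{Traces of solutions of the wave equation}\label{sec:trace}
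Let $c\in C^\infty(\R^d)$ be bounded above and below by positive constants.

\begin{assumption}[One-sided measurements]\label{as:one}
For every unit speed geodesic $\gamma$ of the metric $c^{-2}dx^2$ with $\gamma(0)\in\Omega$
there is at most one $t\in(-T,T)$ with $\gamma(t)\in S$, and $\gamma$ is transversal to $S$ at
that time.
\end{assumption}

No geodesic is required to reach $S$, and conjugate points are allowed. For example, let
$S=\{x_d=0\}$ and $\overline\Omega\subset\{x_d>0\}$. The direction of a geodesic changes at a
rate of at most $|\nabla c|$. So the assumption holds if
$2T^2\sup c\,\sup|\nabla c|<\dist(S,\Omega)$, because $x_d$ is then strictly monotone along
every geodesic that reaches $S$. It also holds, for every $T$, if $c=1$ on $\{x_d\le0\}$ and
$\partial_dc\le0$. In that case $S$ is totally geodesic and the momentum $\xi_d$ is
nondecreasing along geodesics.

Fix real cutoffs $\chi_0\in C_c^\infty(\Sigma)$ and $\chi_1,\chi_2\in C_c^\infty(\Omega)$ with
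$\chi_0=1$ near $\Sigma_0$, $\chi_2=1$ on $\Omega_*$ and $\chi_1=1$ near $\supp\chi_2$. Let
$F_0u=y|_\Sigma$, where $y$ solves \eqref{eq:wave}, and put
\[
 F=\chi_0F_0\chi_1 .
\]
For sources supported in $\Omega_*$ we have $Fu=y$ near $\Sigma_0$. The next lemma is a form of
Egorov's theorem.

\begin{lemma}\label{le:egorov}
Under Assumption~\ref{as:one}, $F:H^\sigma(\R^d)\to H^\sigma(\Sigma)$ is bounded for every
$\sigma\in\R$. For $1\le l\le D$ there is $X_l\in\Psi^0$ with $X_l-X_l^*\in\Psi^{-1}$ such that
\begin{equation}\label{eq:egorov}
 (p_l^jF-FX_l^j)\chi_2\quad\text{is smoothing for every }j\ge1 .
\end{equation}
\end{lemma}
\begin{proof}
We use the following known description of $F_0$, see \cite[Section~5.1]{Dui} and
\cite[Proposition~3]{SU}. If the geodesics are transversal to $S$, then $F_0$ is a sum of two
classical elliptic Fourier integral operators of order zero. Their canonical relations are
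locally graphs. They transport $(x,\xi)\in T^*\Omega\setminus0$ along the geodesic in the
direction $\xi$, respectively $-\xi$, to its intersections with $\Sigma$. Such operators map
$H^\sigma_{\rm comp}$ continuously to $H^\sigma_{\rm loc}$ \cite[Section~25.3]{Hor}, which is the
first claim.

By Assumption~\ref{as:one} the two rays together have at most one intersection. Hence the
canonical relation of $F_0$ is the graph of a single map
$(x,\xi)\mapsto(p(x,\xi),\zeta(x,\xi))$ on an open cone $\mathcal O\subset T^*\Omega\setminus0$.
Choose a real $\varphi\in C_c^\infty(\Sigma)$ with $\varphi=p_l$ on $\supp\chi_0$. The cone
$\mathcal O_\varphi\subset\mathcal O$ on which $p(x,\xi)\in\supp\varphi$ is closed in
$T^*\Omega\setminus0$, since $\supp\varphi$ is compact.

Let $F'$ be a classical Fourier integral operator of order $-i$ with the same canonical relation
and with wave front relation over $\mathcal O_\varphi$. The quotient of the principal symbols of
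$F'$ and $F_0$ is a homogeneous function on $\mathcal O$ supported in $\mathcal O_\varphi$.
Extend it by zero and quantize it to a properly supported operator $X^{(i)}$ on $\Omega$. Then
$F'-F_0X^{(i)}$ has the same properties as $F'$, with order $-i-1$. Start from $F'=\varphi F_0$,
iterate, and let $X$ be a properly supported asymptotic sum of the $X^{(i)}$. Then
$\varphi F_0-F_0X$ has a smooth kernel, and so has $\varphi^jF_0-F_0X^j$. The principal symbol
$\varphi(p(x,\xi))$ of $X$ is real. Put $X_l=\chi_1X\chi_1$. By pseudolocality
$(\chi_1X_l^j-X^j)\chi_2$ is smoothing, and \eqref{eq:egorov} follows.
\end{proof}

From now on we use no property of $F$ other than Lemma~\ref{le:egorov}.

\section{The minimization functional}\label{sec:functional}
The only requirement on the detectors is that the misfit is bounded by a norm weaker than the
penalty.

\begin{definition}[Admissible measures]\label{de:mu}
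Fix $c_{\rm obs}>0$. A nonzero finite Borel measure $\mu$ on $\Sigma_0$ is \emph{admissible} if
\[
 \norm{f}_{L^2(\mu)}\le c_{\rm obs}\norm{f}_{H^{s_0}(\Sigma)}\qquad\text{for all smooth }f .
\]
We write $\cH=L^2(\mu)$ and denote the restriction by $R:H^{s_0}(\Sigma)\to\cH$. For $0<h\le1$,
$n_\mu(h)$ is the number of cubes $h(j+[0,1)^D)$, $j\in\mathbb Z^D$, of positive measure.
\end{definition}

Thus $n_\mu(h)$ counts the data at resolution $h$, and always $n_\mu(h)=O(h^{-d})$. Taking
$f=\chi_0$ shows that the masses of admissible measures are uniformly bounded. By the trace and
embedding theorems, each of the following classes is admissible with a single constant.
\begin{enumerate}
 \item For $s_0=0$: all measures $\omega\,dS\,dt$ on $\Sigma_0$ with measurable
 $0\le\omega\le1$. This covers $\Gamma\times(0,T_0)$ for fixed $T_0<T$ and all measurable
 subsets $\Gamma$ of a compact part of $S$. A short initial time interval, on which all traces
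 vanish, is omitted.
 \item For $s_0>(d-1)/2$: all measures $\mu_S\otimes dt$ on $\Sigma_0$ with a probability
 measure $\mu_S$. This covers arbitrary arrays of point detectors.
 \item For $s_0>d/2$: all probability measures on $\Sigma_0$. For $M$ samples with arbitrary
 positions and weights, $n_\mu(h)\le M$.
\end{enumerate}

\begin{definition}[Cutoffs]\label{de:w}
Fix constants $c_\beta$, indexed by multi-indices. A \emph{cutoff of width} $\eta\in(0,1]$ is a
smooth function $b$ with
\[
 0\le b\le1,\qquad \supp b\subset\Omega_*,\qquad |\partial^\beta b|\le c_\beta\eta^{-|\beta|}.
\]
For an integer $m\ge1$ we put $w=b^m$. The space $V$ is $H^s(\R^d)$ with one of the two norms
\begin{equation}\label{eq:Vnorm}
 \norm{v}_V^2=\norm{v}_{H^s}^2\qquad\text{or}\qquad
 \norm{v}_V^2=\norm{wv}_{H^s}^2+\norm{(1-w)v}_{H^s}^2 .
\end{equation}
\end{definition}
Sections~\ref{sec:functional} and \ref{sec:precond} apply to both norms. The second one is
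needed in Section~\ref{sec:recovery}.

\subsection{The optimality system}
We look for the source in the form $u=wv$. With $K=RFw:V\to\cH$ the functional is
\begin{equation}\label{eq:tikw}
 \cT^w_\alpha(v)=\norm{Kv-z}_\cH^2+\alpha\norm{v}_V^2 .
\end{equation}
It agrees with \eqref{eq:tik} on all $v$ supported in $\{w=1\}$. Its minimizer $v_*$ is
characterized by the saddle point system
\begin{equation}\label{eq:saddle}
 v_*-K^*\lambda_*=0,\qquad Kv_*+\alpha\lambda_*=z .
\end{equation}
Eliminating $\lambda_*$ gives the Hessian $\alpha+K^*K$ on $V$. Eliminating $v_*$ gives
\begin{equation}\label{eq:gram}
 (\alpha+G)\lambda_*=z,\qquad G=KK^*=RPR^*,\qquad P=Fw\cR wF^* .
\end{equation}
Here $\cR:H^{-s}\to H^s$ is the Riesz map of $V$, $F^*$ is the $L^2$ adjoint, and $R^*f$ is the
distribution $f\mu$. We call $G$ the \emph{Gram operator}. The operator $P$ does not depend on
the detectors.

\subsection{The structure of the Gram operator}
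A bound is called \emph{tame} if it has the form $c'\eta^{-c'}$, where $c'$ is independent of
$b$, $\eta$, $\mu$, $\alpha$ and of the parameters $h$ and $L$ below. The letter $C$ always
stands for a tame bound. An element of $\Psi^k$ is tame if each of its symbol seminorms has a
tame bound, and similarly for smoothing operators. Products, adjoints and commutators preserve
tameness, by the continuity of the symbolic calculus.

Put $a=1$ for the first norm in \eqref{eq:Vnorm} and $a=(w^2+(1-w)^2)^{-1}$ for the second.
In both cases $1\le a\le2$.

\begin{lemma}\label{le:riesz}
The operators $\cR\in\Psi^{-2s}$ and $\Lambda\cR\Lambda-a\in\Psi^{-1}$ are tame.
\end{lemma}
\begin{proof}
Only the second norm needs an argument. The operator $\Lambda\cR\Lambda$ is the inverse of
\[
 A=\Lambda^{-1}\bigl(w\Lambda^2w+(1-w)\Lambda^2(1-w)\bigr)\Lambda^{-1}.
\]
Both $A\in\Psi^0$ and $A-a^{-1}\in\Psi^{-1}$ are tame, and $A\ge\frac12$ on $L^2$ by the
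triangle inequality. Apply the identity $[Y,A^{-1}]=-A^{-1}[Y,A]A^{-1}$ with
$Y=(1-\Delta)^{1/2}$. By induction, duality and interpolation, $A^{-1}$ has a tame norm on every
$H^\sigma$. The same identity with $Y=x_i$ and $Y=\partial_i$ shows that every iterated
commutator of $A^{-1}$ with these operators, $j$ of which are coordinates, has a tame norm from
$H^\sigma$ to $H^{\sigma+j}$. By Beals' characterization \cite{Bea}, $A^{-1}\in\Psi^0$, and
each seminorm is bounded by finitely many of these norms. Finally
$A^{-1}-a=A^{-1}(a^{-1}-A)a$.
\end{proof}

\begin{lemma}\label{le:P}
Let $U=F\Lambda^{-1}$.
\begin{enumerate}
 \item The kernel of $P$ is smooth off the diagonal, and in local coordinates
 \begin{equation}\label{eq:kernel}
  |\partial^\beta P(p,p')|\le C_\beta|p-p'|^{-D-|\beta|}.
 \end{equation}
 \item Each of the operators $P-Uaw^2U^*$ and $[p_l,P]$ has the form
 \begin{equation}\label{eq:form}
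  \sum_{i,j=0}^mU\,b^{m-i}\,\Xi_{ij}\,b^{m-j}\,U^*+P_\infty
 \end{equation}
 with tame $\Xi_{ij}\in\Psi^{-\max(1,i+j)}$ and a tame smoothing operator $P_\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $l$. Put $\cC_0=w\cR w$ and
\[
 \cC_{j+1}=X_l\cC_j-\cC_jX_l^*=[X_l,\cC_j]+\cC_j(X_l-X_l^*).
\]
Then $\cC_j\in\Psi^{-2s-j}$ is tame. Let $\psi=p_l-p_l'$. Since $\chi_2w=w$, the binomial formula
and \eqref{eq:egorov} show that the operator with kernel $\psi^jP(p,p')$ equals $F\cC_jF^*$ up to
a tame smoothing operator.

1. This operator maps $H^\sigma$ to $H^{\sigma+j}$ with a tame norm. The distributions
$\partial^\beta\delta_p$ are bounded in $H^{-|\beta|-D/2}(\Sigma)$, because $D>\dim\Sigma$.
Hence $|\partial^\beta(\psi^jP)|\le C$ for $j=D+|\beta|$. By the Leibniz rule,
$\psi^j\partial^\beta P$ differs from $\partial^\beta(\psi^jP)$ by terms that are bounded by
constant multiples of $|\psi|^{D+|\beta'|}|\partial^{\beta'}P|$ with $|\beta'|<|\beta|$.
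Induction gives $|\psi|^{D+|\beta|}|\partial^\beta P|\le C_\beta$. Choosing $l$ with
$|\psi|=|p-p'|$ proves \eqref{eq:kernel}.

2. For $Y\in\Psi^k$ let $Y^{[0]}=Y$ and $Y^{[i+1]}=[Y^{[i]},b]\in\Psi^{k-i-1}$. Then
\[
 Yw=\sum_{i=0}^m\binom mi b^{m-i}Y^{[i]} .
\]
Insert this identity and its adjoint, for $Y=\Lambda$ and $Y=\Lambda X_l$, into
\[
 P=U(\Lambda w)\cR(\Lambda w)^*U^*,\qquad
 F\cC_1F^*=U\bigl((\Lambda X_lw)\cR(\Lambda w)^*-(\Lambda w)\cR(\Lambda X_lw)^*\bigr)U^* .
\]
This gives sums as in \eqref{eq:form} with tame middle factors of order $-i-j$. For $i=j=0$
these factors are $\Lambda\cR\Lambda\in a+\Psi^{-1}$ and
$\Lambda(X_l\cR-\cR X_l^*)\Lambda\in\Psi^{-1}$, respectively.
\end{proof}

\section{Robust preconditioning}\label{sec:precond}
We count exact real arithmetic operations and comparisons, and separately products with $G$.
The algorithm works in a space of piecewise polynomials of fixed degree on a grid of cubes. Its
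input consists of the cubes of positive measure and of the moments of $\mu$ on them, up to a
fixed degree. For $M$ point samples this input is computed in $O(M\log(2/h))$ operations. A
\emph{product with $G$} takes a piecewise polynomial $f$ and returns the coefficients of the
orthogonal projection of $Gf$ onto that space.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:one} hold and let $0<\eps\le1$. There are an integer $m$ and constants
$\delta,c_1>0$, depending only on $\eps$ and on the fixed data
$c,\Omega,\Omega_*,\Sigma,\Sigma_0,s,s_0,c_{\rm obs},(c_\beta)$, with the following property.
Let
\[
 0<h\le1,\qquad h^\tau\le\alpha\le1,
\]
let $\mu$ be any admissible measure, and let $w=b^m$ for any cutoff $b$ of width
$\eta\ge h^\delta$. Then a deterministic algorithm with at most
\[
 c_1h^{-\eps}\ \text{products with }G\qquad\text{and}\qquad
 c_1h^{-\eps}n_\mu(h)\ \text{operations}
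\]
constructs a self-adjoint positive definite operator $B$ on $\cH$ such that
\begin{equation}\label{eq:backward}
 B^{-1}=\alpha+G+\cE,\qquad \norm{\cE}\le\tfrac13h^\delta\alpha .
\end{equation}
On the space of piecewise polynomials $B$ is applied in $c_1h^{-\eps}n_\mu(h)$ operations, and
on its orthogonal complement $B=\alpha^{-1}$. The products with $G$ do not depend on $\alpha$.
\end{theorem}

The costs stated in the introduction follow by taking $h=\alpha^{1/\tau}$ and renaming $\eps$.

\begin{corollary}\label{co:cond}
In the setting of Theorem~\ref{th:main} let $B_V=\alpha^{-1}(I-K^*BK)$. Then $B_V$ is
self-adjoint and positive definite on $V$, and the spectral condition numbers of
$B(\alpha+G)$ and of $B_V(\alpha+K^*K)$ are at most $2$.
\end{corollary}
\begin{proof}
By \eqref{eq:backward}, $\frac23(\alpha+G)\le B^{-1}\le\frac43(\alpha+G)$. The Woodbury formula
gives $B_V^{-1}=\alpha+K^*\alpha(\alpha+\cE)^{-1}K$, which lies between $\frac34$ and $\frac32$
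times $\alpha+K^*K$.
\end{proof}

The rest of this section is the proof of Theorem~\ref{th:main}.

\subsection{Multilevel discretization}
After a translation and a dilation of $\R^D$ we may assume that $\Sigma_0\subset[0,1)^D$. We
choose integers that depend only on $\eps$, $D$ and $\tau$:
\begin{equation}\label{eq:par}
\begin{gathered}
 J=\lceil12D/\eps\rceil,\qquad m=\lceil\tau J\rceil,\qquad \nu=D(J+1),\qquad
 q_0=\lceil\nu+(\tau+1)J\rceil,\\
 q=\max\bigl\{2q_0,\ \lceil\nu+2DJ(J+2)+\tau(J+1)\rceil\bigr\}.
\end{gathered}
\end{equation}
Here $J$ is the number of levels and $q$ is the polynomial degree. The ratio of consecutive mesh
sizes is the integer $L=\max\{L_0,\lceil h^{-1/J}\rceil\}$, and $r_k=L^{-k}$. Then
\begin{equation}\label{eq:range}
 L^{-\tau J}\le\alpha\le1,\qquad \eta\ge L^{-J\delta}.
\end{equation}
Only finitely many tame bounds occur below, and the numbers $c'$ in them do not depend on
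$\delta$ or $L_0$. By \eqref{eq:range} we can therefore choose first $\delta\le\tau/(2J)$ and then
$L_0$ so that all of them satisfy
\begin{equation}\label{eq:tame}
 C\le L^{\min(1,\tau)/8}.
\end{equation}
We enlarge $L_0$ finitely many times without comment. The symbol $\lesssim$ hides constants that
depend only on $\eps$ and the fixed data.

Let $\cQ_k$ be the set of cubes $r_k(j+[0,1)^D)$ of positive measure. Let $\Pi_{k,i}$ be the
orthogonal projection of $\cH$ onto the functions that are polynomials of degree at most $i$ on
each cube of $\cQ_k$. For $0\le k\le J$ we put
\[
 \Pi_k=\Pi_{k+2,q},\qquad \cH_k=\Pi_k\cH,\qquad n=\dim\cH_J .
\]
These spaces are nested, and
\begin{equation}\label{eq:n}
 n\lesssim L^{D(J+2)},\qquad n\lesssim L^{2D}n_\mu(h).
\end{equation}
We use orthonormal bases of $\cH_k$ in which every function lives on one cube of $\cQ_{k+2}$.
These bases and the matrices of the inclusions are obtained from the moments of $\mu$ by
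Gram--Schmidt processes of bounded size, in which null functions are discarded. Sorting the cubes
and finding their neighbors costs $\lesssim n\log L$ operations.

Two cubes of $\cQ_k$ are \emph{neighbors}, written $Q\sim Q'$, if their closures meet. The
\emph{near field} of an operator $W$ on $\cH$ is
\[
 [W]_k=\sum_{Q,Q'\in\cQ_k,\ Q\sim Q'}1_QW1_{Q'},
\]
and $W$ is \emph{$k$-local} if $W=[W]_k$. A $(k+1)$-local operator is $k$-local, and $[W]_0=W$.
The sum consists of $3^D$ block diagonals, and $p_l$ varies by at most $2r_k$ on two neighbors.
Hence $\norm{[W]_k}\le3^D\norm W$, and for $k$-local $W$ and $\zeta\in\mathbb C$
\begin{equation}\label{eq:local}
 \norm{[p_l,W]}\le2\cdot3^Dr_k\norm W,\qquad
 \norm{e^{-\ii\zeta p_l}We^{\ii\zeta p_l}}\le3^De^{2r_k|\zeta|}\norm W .
\end{equation}
We call $W$ \emph{$k$-smooth} if
\begin{equation}\label{eq:smooth}
 \norm W\le CL^\nu,\qquad
 \norm{W-\Pi_{k+1,i}W\Pi_{k+1,i}}\le CL^{\nu-i}\quad\text{for }i\in\{q_0,q\}.
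\end{equation}
Finally, $\Phi_k$ denotes the Fourier multiplier on $\R^d$ with symbol $\phi(r_k\xi)$, where
$\phi\in C_c^\infty(\R^d)$ is a fixed real even function that equals $1$ near $0$.

\begin{lemma}\label{le:smooth}
For $1\le k\le J+1$ the following operators are $k$-smooth:
\begin{enumerate}
 \item $RP'R^*$, if $P'$ is a tame smoothing operator, or if $P'=Y\Phi_kY'$ where
 $Y:H^\sigma(\R^d)\to H^\sigma(\Sigma)$ and $Y':H^\sigma(\Sigma)\to H^\sigma(\R^d)$ have tame
 norms for all $\sigma$;
 \item the far field $G-[G]_k$ and its commutators with the coordinates $p_l$.
\end{enumerate}
Moreover,
\begin{equation}\label{eq:galerkin}
 \norm{G-\Pi_JG\Pi_J}\le CL^{-\tau(J+1)} .
\end{equation}
\end{lemma}
\begin{proof}
In the first case $\norm{P'}_{H^{-\sigma}\to H^{\sigma'}}\le Cr_k^{-\sigma-\sigma'}$ for
$\sigma,\sigma'\ge0$. Testing with derivatives of Dirac measures bounds the derivative
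$\partial^\beta$ of the kernel by $C_\beta r_k^{-D-|\beta|}$. In the second case the operator has
a kernel with respect to $\mu$. On a product of two cubes of $\cQ_{k+1}$ this kernel either
vanishes, or the cubes have distance at least $r_k$ and the kernel is $P(p,p')$, respectively
$(p_l-p_l')P(p,p')$. By \eqref{eq:kernel} the latter functions satisfy the same derivative bounds
wherever $|p-p'|\ge r_k/2$.

Cover $\Sigma_0$ by finitely many charts in which $\Sigma$ is a graph over $d$ of the
coordinates. For large $L_0$, the part of $\Sigma_0$ in a cube of $\cQ_{k+1}$ lies in such a graph
over a $d$-dimensional cube of side $r_{k+1}$, and this graph has diameter at most $r_k/4$. The
Taylor polynomial of degree $i$ in the graph coordinates is a polynomial in $(p,p')$. It
approximates the kernel with an error of at most $Cr_k^{-D}L^{-i-1}\le CL^{\nu-i}$. The operator
$W_i$ with this piecewise polynomial kernel satisfies $W_i=\Pi_{k+1,i}W_i\Pi_{k+1,i}$. Since the
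mass of $\mu$ is bounded, \eqref{eq:smooth} follows.

For \eqref{eq:galerkin} write $\Phi=\Phi_{J+1}$. The operator
$\cR-\Phi\cR\Phi=(1-\Phi)\cR+\Phi\cR(1-\Phi)$ has norm at most $Cr_{J+1}^\tau$ from $H^{-s_0}$ to
$H^{s_0}$. By admissibility, $G$ differs by at most $Cr_{J+1}^\tau$ from
$RFw\Phi\cR\Phi wF^*R^*$. This operator is $(J+1)$-smooth, and $\nu-q\le-\tau(J+1)$.
\end{proof}

\subsection{Compression of the Gram operator}
This is the only step that uses products with $G$.

\begin{lemma}\label{le:compress}
With $\lesssim L^{2D}$ products with $G$ and $\lesssim L^{4D}n$ operations one can compute
self-adjoint $k$-local operators $E_k=\Pi_kE_k\Pi_k$, $0\le k\le J$, such that
\begin{equation}\label{eq:compress}
 \cE_k:=\sum_{j=k}^JE_j-[G]_k\qquad\text{satisfies}\qquad
 \norm{\cE_k}\le CL^{-\tau(J+1)}\le CL^{-\tau}\alpha .
\end{equation}
\end{lemma}
\begin{proof}
Put $G_k=[G]_k$ for $k\le J$ and $G_{J+1}=0$. We approximate
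$E_k^\circ=\Pi_k(G_k-G_{k+1})\Pi_k$. The projection $\Pi_k$ commutes with $1_Q$ for $Q\in\cQ_k$,
and $G_k-G_{k+1}=[G-G_{k+1}]_k$. So Lemma~\ref{le:smooth} gives
\[
 \epsilon_k:=\norm{G_k-G_{k+1}-E_k^\circ}\le CL^{\nu-q}\quad(k<J),\qquad
 \epsilon_J\le CL^{-\tau(J+1)} .
\]
Suppose that $E_0,\dots,E_{k-1}$ are known. Put $\hat G_k=G-\sum_{j<k}E_j$ and
$e_k=\|\hat G_k-G_k\|$, so that $e_0=0$.

Color the cubes of $\cQ_k$ by their indices modulo $3$, and number the $\lesssim L^{2D}$ basis
functions of $\cH_k$ within each of these cubes. For a basis function $\varphi'$ let
$\psi(\varphi')$ be the sum of all basis functions with the same color and the same number. There
are $\lesssim L^{2D}$ such sums, and we apply $\hat G_k$ to each of them. A cube has at most one
neighbor of each color. Therefore, if $\varphi$ and $\varphi'$ lie in neighboring cubes of
$\cQ_k$,
\[
 \inner{G\varphi'}{\varphi}=\inner{G_k\psi(\varphi')}{\varphi},\qquad
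 \bigl|(\hat G_k\psi(\varphi'),\varphi)-\inner{G\varphi'}{\varphi}\bigr|\le n^{1/2}e_k .
\]
Each entry of $E_k^\circ$ is either zero or such a number $\inner{G\varphi'}{\varphi}$, according
to the positions of the two cubes. Insert the computed values and symmetrize. This defines
$E_k$, and $\norm{E_k-E_k^\circ}\le n^{3/2}e_k$. Consequently
\begin{equation}\label{eq:peel}
 e_{k+1}\le2n^{3/2}e_k+\epsilon_k .
\end{equation}
By \eqref{eq:n} and the choice of $q$, for $k\le J+1$,
\[
 e_k\le CL^{2DJ(J+2)+\nu-q}+CL^{-\tau(J+1)}\le CL^{-\tau(J+1)} .
\]
Since $\cE_k=(\hat G_k-G_k)-\hat G_{J+1}$, this proves \eqref{eq:compress}. Each $E_j$ has
$\lesssim L^{2D}$ entries per row, which gives the operation count.
\end{proof}

\subsection{Decay of inverses of ill-conditioned operators}
The next lemma holds for every finite measure $\mu$ with compact support.

\begin{lemma}\label{le:decay}
Let $A$ be self-adjoint and $k$-local with $0<a_0\le A\le a_1$. Suppose that for some $\kappa>0$
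\begin{equation}\label{eq:relcomm}
 |\inner{[p_l,A]f}{f}|\le\kappa\inner{Af}{f}\qquad
 \text{for all complex }f\in\cH\text{ and }1\le l\le D .
\end{equation}
Put $N=\lceil\log_2(a_1/a_0)\rceil$ and $\ell=2r_k+N\kappa$. Then for any two axis-parallel cubes
\[
 \norm{1_QA^{-1}1_{Q'}}\le\frac4{a_0}\exp\Bigl(-\frac{\dist(Q,Q')}{44\,\ell}\Bigr).
\]
\end{lemma}
\begin{proof}
Fix $l$ and $f$ with $\norm f=1$, and consider the entire functions
\[
 g(\zeta)=\inner{e^{-\ii\zeta p_l}Ae^{\ii\zeta p_l}f}{f},\qquad
 \tilde g(\zeta)=g(\zeta)\Bigl(\frac{\sin\kappa\zeta}{\kappa\zeta}\Bigr)^N .
\]
By \eqref{eq:local}, $\tilde g$ has exponential type at most $\ell$. On the real axis
$a_0\le g\le a_1$, and \eqref{eq:relcomm} applied to $e^{\ii\zeta p_l}f$ gives $|g'|\le\kappa g$.
So for real $\zeta$ we have $|\tilde g(\zeta)|\le e^2g(0)$ if $|\kappa\zeta|\le2$, and
$|\tilde g(\zeta)|\le2^{-N}a_1\le g(0)$ otherwise.

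An entire function of exponential type at most $\ell$ whose modulus is at most $1$ on the real
axis is bounded by $e^{\ell|\operatorname{Im}\zeta|}$ \cite[Theorem~6.2.4]{Boa}. Hence
$|\tilde g|\le e^3g(0)$ for $|\zeta|\le1/\ell$. For $t=\pm1/(44\ell)$ the Schwarz lemma yields
\[
 |\tilde g(\ii t)-g(0)|\le\frac{e^3+1}{44}\,g(0)\le\frac12g(0).
\]
The factor $(\sinh(\kappa t)/(\kappa t))^N$ lies between $1$ and $e^{N\kappa|t|}\le2$. Therefore
\[
 \operatorname{Re}\inner{e^{tp_l}Ae^{-tp_l}f}{f}=\operatorname{Re}g(\ii t)\ge\frac{a_0}4 .
\]
As $f$ was arbitrary, $\norm{e^{tp_l}A^{-1}e^{-tp_l}}\le4/a_0$. Now choose a coordinate $l$ in
which $Q$ and $Q'$ are separated by $\dist(Q,Q')$, and the sign of $t$ for which $tp_l$ is larger
on $Q$.
\end{proof}

\subsection{Stabilization of the near field}
The near field $[G]_k$ need not be positive. We add a penalty on local moments, whose weights
decrease geometrically with the degree until they reach $\alpha$. For $1\le k\le J$ let
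\begin{equation}\label{eq:theta}
 \Theta_k=\sum_{i=0}^{2q_0-1}\omega_i\Pi_{k+1,i},\qquad
 \omega_i=\alpha L^{2(2q_0-i)}\quad(0\le i\le2q_0),
\end{equation}
and let $\Theta_0=\Theta_{J+1}=0$.

\begin{lemma}\label{le:theta}
Let $1\le k\le J$, let $W$ be $k$-smooth and let $f\in\cH$. Then
\[
 |\inner{Wf}{f}|\le Cr_k\inner{(\alpha+\Theta_k)f}{f},\qquad
 |\inner{[p_l,\Theta_k]f}{f}|\le r_k\inner{(\alpha+\Theta_k)f}{f}.
\]
\end{lemma}
\begin{proof}
Write $f_i=\norm{\Pi_{k+1,i}f}$. By \eqref{eq:smooth},
\[
 |\inner{Wf}{f}|\le CL^{\nu-q_0}\bigl(L^{q_0}f_{q_0}^2+\norm f^2\bigr).
\]
By \eqref{eq:par} and \eqref{eq:range}, $L^{\nu-q_0}\le\alpha r_k$ and
$\alpha L^{q_0}\le\omega_{q_0}$. This is the first estimate.

Let $\pi$ be the function that equals, on each cube of $\cQ_{k+1}$, the coordinate $p_l$ minus
its value at the center. Then $|\pi|\le r_{k+1}/2$ and $[p_l,\Pi_{k+1,i}]=[\pi,\Pi_{k+1,i}]$.
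Multiplication by $\pi$ raises the degree by at most one, so
\[
 |\inner{[p_l,\Pi_{k+1,i}]f}{f}|\le2|\inner{\pi\Pi_{k+1,i}f}{\Pi_{k+1,i+1}f}|
 \le r_{k+1}f_if_{i+1}.
\]
Since $r_{k+1}\omega_i=r_k(\omega_i\omega_{i+1})^{1/2}$, summation gives
$|\inner{[p_l,\Theta_k]f}{f}|\le r_k\sum_{i=0}^{2q_0}\omega_if_i^2$. The last term of this sum
is at most $\alpha\norm f^2$.
\end{proof}

We now define a chain of operators that leads from $A_{J+1}=\alpha$ to $A_0=\alpha+G+\cE_0$:
\begin{equation}\label{eq:Ak}
 A_k=\alpha+\Theta_k+\sum_{j=k}^JE_j,\qquad 0\le k\le J+1 .
\end{equation}
A quantity is \emph{polynomially bounded} if it is at most $L^{c'}$, with $c'$ depending only on
$\eps$ and the fixed data. It is \emph{negligible} if it is at most $L^{c'}\exp(-L^{1/4})$.

\begin{proposition}\label{pr:near}
For $0\le k\le J+1$ we have $A_k\ge\alpha/2$, and $\norm{A_k}$ is polynomially bounded. For
$1\le k\le J$ and $Q,Q'\in\cQ_{k+2}$ with $\dist(Q,Q')\ge Lr_k/2$, the norm of
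$1_QA_k^{-1}1_{Q'}$ is negligible.
\end{proposition}
\begin{proof}
The upper bounds, and the lower bounds for $k=0$ and $k=J+1$, follow from \eqref{eq:tame},
\eqref{eq:compress} and \eqref{eq:theta}. Let $1\le k\le J$ and $f\in\cH$. Put $g=U^*R^*f$, so
that $\norm g_{L^2}\le C\norm f$, and
\[
 \cN(f)=\|a^{1/2}wg\|_{L^2}^2+\inner{(\alpha+\Theta_k)f}{f}.
\]
We claim that every operator $P'$ of the form \eqref{eq:form} satisfies
\begin{equation}\label{eq:claim}
 |\inner{RP'R^*f}{f}|\le CL^{1/2}r_k\,\cN(f).
\end{equation}
Split $\Xi_{ij}=\Xi_{ij}\Phi_k+\Xi_{ij}(1-\Phi_k)$. The first summands and $P_\infty$ give
$k$-smooth operators by Lemma~\ref{le:smooth}, and Lemma~\ref{le:theta} bounds their contribution
by $Cr_k\cN(f)$. The second summands have norm at most $Cr_k^{\max(1,i+j)}$ on $L^2$. Put
$\hat w=\max(b,L^{-1/2})^m$. Then
\[
 b^{m-i}\le L^{i/2}\hat w,\qquad \hat w^2\le w^2+L^{-m}\le w^2+\alpha .
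\]
Since $L^{1/2}r_k\le1$, the contribution of the second summands is at most
\[
 C\sum_{i,j}r_k^{\max(1,i+j)}L^{(i+j)/2}\norm{\hat wg}_{L^2}^2
 \le CL^{1/2}r_k\bigl(\norm{wg}_{L^2}^2+\alpha\norm f^2\bigr).
\]
This proves \eqref{eq:claim}.

Now write
\[
 A_k=\alpha+\Theta_k+RPR^*-(G-[G]_k)+\cE_k .
\]
We apply \eqref{eq:claim} to $P-Uaw^2U^*$, Lemmas~\ref{le:smooth} and \ref{le:theta} to the far
field, and \eqref{eq:compress} to $\cE_k$. With \eqref{eq:tame} this gives
\[
 |\inner{A_kf}{f}-\cN(f)|\le C(L^{-1/2}+L^{-\tau})\,\cN(f)\le\tfrac12\cN(f).
\]
In particular $A_k\ge\alpha/2$.

Restriction commutes with multiplication by $p_l$, whatever the measure is. Hence
$[p_l,RPR^*]=R[p_l,P]R^*$, and \eqref{eq:claim} applies to this operator by Lemma~\ref{le:P}. The
commutators of $p_l$ with $\Theta_k$ and with the far field are covered by
Lemmas~\ref{le:smooth} and \ref{le:theta}. The commutator with the $k$-local operator $\cE_k$ is
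covered by \eqref{eq:local} and \eqref{eq:compress}. Altogether
\[
 |\inner{[p_l,A_k]f}{f}|\le CL^{1/2}r_k\,\cN(f)\le L^{2/3}r_k\inner{A_kf}{f}.
\]
The operator $A_k$ is $k$-local. So Lemma~\ref{le:decay} applies with $\kappa=L^{2/3}r_k$ and
$N\lesssim\log L$. For large $L_0$ we have $88\,\ell\le L^{3/4}r_k$, and therefore
$\|1_QA_k^{-1}1_{Q'}\|\le8\alpha^{-1}\exp(-L^{1/4})$.
\end{proof}

\subsection{Construction of the preconditioner}
We say that $W$ has \emph{reach} $r$ if $1_{\mathcal X}W1_{\mathcal X'}=0$ for all Borel sets
$\mathcal X,\mathcal X'$ of distance greater than $r$. Let $I_k:\cH_k\to\cH$ be the inclusion.

\begin{proof}[Proof of Theorem~\ref{th:main}]
We construct self-adjoint operators $B_{J+1}=\alpha^{-1},B_J,\dots,B_0$ such that $B_k$ has reach
$2Lr_k$ and $B_k-A_k^{-1}$ is negligible. There are only $J+1$ steps, so polynomially bounded
losses in each step are harmless. Suppose that $B_{k+1}$ is known. Its reach is $2r_k$.

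\emph{Step 1: the exact update.} Since $q\ge2q_0$,
\[
 A_k-A_{k+1}=E_k+\Theta_k-\Theta_{k+1}=I_kM_kI_k^*,
\]
where $M_k$ is a known, $k$-local and polynomially bounded operator on $\cH_k$. Put
$H=I_k^*A_{k+1}^{-1}I_k$ and $H'=I_k^*A_k^{-1}I_k$. The resolvent identity gives
$H-H'=HM_kH'$, and hence $(I+M_kH)(I-M_kH')=I$. In particular $(I+M_kH)^{-1}$ is polynomially
bounded. Applying the resolvent identity twice gives
\begin{equation}\label{eq:woodbury}
 A_k^{-1}=A_{k+1}^{-1}-A_{k+1}^{-1}I_kZI_k^*A_{k+1}^{-1},\qquad
 Z=M_k-M_kH'M_k=(I+M_kH)^{-1}M_k .
\end{equation}
By the first expression for $Z$ and Proposition~\ref{pr:near}, the entries of $Z$ between basis
functions whose cubes are more than $Lr_k$ apart are negligible. For $k=0$ there are no such
entries.

\emph{Step 2: the computed update.} Put $Y_k=B_{k+1}I_k$ and $\hat H=I_k^*Y_k$. Then $\hat H-H$ is
negligible, so $I+M_k\hat H$ has a polynomially bounded inverse. For each basis function
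$\varphi$ of $\cH_k$ we solve the least squares problem
\begin{equation}\label{eq:ls}
 \min_f\ \|(I+M_k\hat H)f-M_k\varphi\| .
\end{equation}
Here $f$ runs over the span of the basis functions whose cubes are within distance $Lr_k$ of the
cube of $\varphi$. By Step~1 the truncation of $Z\varphi$ to this span has a negligible residual.
So the minimizer has a negligible residual too, and it differs negligibly from $Z\varphi$. Let
$Z_k$ be the symmetric part of the matrix whose columns are these minimizers, and set
\[
 B_k=B_{k+1}-Y_kZ_kY_k^* .
\]
By \eqref{eq:woodbury}, $B_k-A_k^{-1}$ is negligible. The reach of $B_k$ is at most
$4r_k+Lr_k+2r_{k+2}\le2Lr_k$.

\emph{Step 3: accuracy.} The preconditioner is
\begin{equation}\label{eq:B}
 B=B_0=\alpha^{-1}-\sum_{k=0}^JY_kZ_kY_k^* .
\end{equation}
By induction each $Y_k$ maps into $\cH_J$, so $B=\alpha^{-1}$ on $\cH_J^\perp$. Since $A_0$ is
polynomially bounded, $B$ is positive definite and $B^{-1}-A_0$ is negligible. By
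\eqref{eq:compress}, \eqref{eq:tame} and $\delta\le\tau/(2J)$,
\[
 \norm{B^{-1}-(\alpha+G)}\le\tfrac13L^{-\tau/2}\alpha\le\tfrac13h^\delta\alpha .
\]

\emph{Step 4: cost.} The matrices $M_k$, $Y_k$ and $\hat H$ have $\lesssim L^{2D}$ entries per row,
and $Z_k$ has $\lesssim L^{3D}$. So each $B_k$ is applied on $\cH_J$ in $\lesssim L^{3D}n$
operations. To compute $Y_k$, apply $B_{k+1}$ to the $\lesssim L^{2D}$ sums of basis functions
from the proof of Lemma~\ref{le:compress}, now with colors modulo $7$. As $B_{k+1}$ has reach
$2r_k$, the images of the summands live on different cubes of $\cQ_{J+2}$, and the columns of
$Y_k$ can be read off exactly. Each of the at most $n$ problems \eqref{eq:ls} has
$\lesssim L^{3D}$ unknowns and nonzero rows, and is set up and solved in $\lesssim L^{9D}$
operations. With Lemma~\ref{le:compress} and \eqref{eq:n}, the total is $\lesssim L^{2D}$ products
with $G$ and $\lesssim L^{11D}n_\mu(h)$ operations. Finally
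$L^{11D}\lesssim h^{-11D/J}\le h^{-\eps}$.
\end{proof}

\section{Initial source recovery}\label{sec:recovery}
\subsection{Sharp support constraints}
Theorem~\ref{th:main} allows the width of the cutoff to shrink with $h$. We use this to treat the
functional \eqref{eq:tik} itself. Let $\Omega_0\ne\emptyset$ be compact, let $\Omega_\theta$ be
its closed Euclidean $\theta$-neighborhood, and suppose that $\Omega_{\theta_1}\subset\Omega_*$
for some $\theta_1>0$. For $0\le\theta\le\theta_1$ put
\[
 \val(\theta)=\min\bigl\{\cT_\alpha(u):u\in H^s(\R^d),\ \supp u\subset\Omega_\theta\bigr\},
\]
and let $u_\theta$ be the minimizer. The data $z$ are given together with the coefficients of
$\Pi_Jz$.

\begin{theorem}\label{th:sharp}
Let Assumption~\ref{as:one} hold and let $0<\eps\le1$. There are $\delta,c_2>0$, depending only
on $\eps$ and the fixed data, with the following property. Let $\mu$ be admissible, $z\in\cH$,
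$0<h\le1$, $h^\tau\le\alpha\le1$ and $h^\delta\le\theta\le\theta_1$. With at most $c_2h^{-\eps}$
forward wave solves, adjoint wave solves and elliptic solves, and with $c_2h^{-\eps}n_\mu(h)$
operations, one computes a source $u$ supported in $\Omega_\theta$ such that:
\begin{enumerate}
 \item For every such $\theta$,
 \[
  \cT_\alpha(u)\le\bigl(1+\tfrac14h^{2\delta}\bigr)\,\val(\theta-h^\delta).
 \]
 \item For all such $\theta$ outside a set of measure at most $c_2h^{\delta/2}\log(2/\alpha)$,
 which may depend on $\mu$, $z$, $\alpha$ and $h$,
 \[
  \cT_\alpha(u)-\val(\theta)=\norm{RF(u-u_\theta)}_\cH^2+\alpha\norm{u-u_\theta}_{H^s}^2
  \le3h^{\delta/2}\,\val(\theta).
 \]
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a nonnegative mollifier supported in the unit ball. For $\eta\le\min(1,\theta)$ let $b$ be the
indicator function of $\Omega_{\theta-\eta/2}$, mollified at the scale $\eta/2$. This is a cutoff
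of width $\eta$, with constants $c_\beta$ that depend only on the mollifier. Moreover $b=1$ on
$\Omega_{\theta-\eta}$ and $\supp b\subset\Omega_\theta$. We apply Theorem~\ref{th:main} with
$\eta=h^\delta$ and the second norm in \eqref{eq:Vnorm}, and compute
\[
 \lambda=Bz,\qquad v=K^*\lambda,\qquad u=wv .
\]

1. By the choice of the norm, $\cT_\alpha(wv)\le\cT^w_\alpha(v)$, and $\cT^w_\alpha=\cT_\alpha$ on
functions supported in $\Omega_{\theta-\eta}$. In particular
$\cT_\alpha^w(v_*)\le\val(\theta-\eta)$. Put $e=\lambda-\lambda_*$. By \eqref{eq:backward},
$(\alpha+G)e=-\cE\lambda$. Hence $\norm e\le\frac13\norm\lambda$ and
$\norm\lambda\le\frac32\norm{\lambda_*}$. Since $\cT_\alpha^w$ is quadratic and $v-v_*=K^*e$,
\[
 \cT^w_\alpha(v)-\cT^w_\alpha(v_*)=\norm{Ge}^2+\alpha\inner{Ge}{e}\le\norm{(\alpha+G)e}^2
 \le\tfrac14\eta^2\norm{\alpha\lambda_*}^2\le\tfrac14\eta^2\,\cT^w_\alpha(v_*).
\]
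The last step uses $\alpha\lambda_*=z-Kv_*$ from \eqref{eq:saddle}. This proves the first claim.

2. We may assume that $z\ne0$. Let $c_3$ be a bound for the norm of $RF:H^s\to\cH$ that holds for
all admissible measures. The function $\val$ is nonincreasing, and
\[
 \frac{\alpha}{\alpha+c_3^2}\norm z^2\le\val(\theta)\le\norm z^2 .
\]
Therefore
\[
 \int_\eta^{\theta_1}\log\frac{\val(\theta-\eta)}{\val(\theta)}\,d\theta
 =\int_0^\eta\log\val(\theta)\,d\theta-\int_{\theta_1-\eta}^{\theta_1}\log\val(\theta)\,d\theta
 \le\eta\log\Bigl(1+\frac{c_3^2}\alpha\Bigr).
\]
The integrand on the left is nonnegative. So $\val(\theta-\eta)\le e^{\sqrt\eta}\,\val(\theta)$
outside a set of measure at most $\sqrt\eta\log(1+c_3^2/\alpha)$. Since
$(1+\eta^2/4)e^{\sqrt\eta}\le1+3\sqrt\eta$ for $\eta\le1$, the inequality follows from the first
claim. The identity holds because $u_\theta$ minimizes a quadratic functional over a subspace
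that contains $u$.
\end{proof}

If the true source $u^\dagger$ is supported in $\Omega_0$, the first claim gives
$\cT_\alpha(u)\le\frac54\cT_\alpha(u^\dagger)$ for every $\theta\in[h^\delta,\theta_1]$. This is
the inequality from which the usual bounds on the residual and on the norm of a Tikhonov
minimizer are derived.

\subsection{Other geometries}
Assumption~\ref{as:one} has to exclude a second intersection because the condition $y'(0)=0$
couples the two waves that leave a point in opposite directions. If the initial velocity is
reconstructed as well, the detectors may surround the specimen.

\begin{corollary}\label{co:other}
Theorem~\ref{th:main}, Corollary~\ref{co:cond} and Theorem~\ref{th:sharp} also hold in the
following two settings, in place of Assumption~\ref{as:one}.
\begin{enumerate}
 \item The speed is $c=1$, and $S$ is the smooth boundary of a bounded convex domain that
 contains $\overline\Omega$. The unknown is a pair $(u_0,u_1)$ with $y(0)=u_0$ and
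 $y'(0)=\sqrt{-\Delta}\,u_1$. Both components carry the same penalty and the same cutoff or
 support constraint.
 \item The operator $F_0$ is the Radon transform, and $\Sigma$ is the manifold of unoriented
 hyperplanes of $\R^d$, embedded in some $\R^D$ with $D>d$. Wave solves are replaced by
 applications of the transform and of its adjoint.
\end{enumerate}
\end{corollary}
\begin{proof}
1. Let $F_\pm u=\chi_0\,(e^{\pm\ii t\sqrt{-\Delta}}\chi_1u)|_\Sigma$. The operator $P$ in
\eqref{eq:gram} becomes $\frac12\sum_\pm F_\pm w\cR wF_\pm^*$. Each $F_\pm$ transports a covector
along a single half-line, which meets $S$ exactly once and transversally. So the proof of
Lemma~\ref{le:egorov} applies to $F_+$ and to $F_-$, and Lemmas~\ref{le:P} and \ref{le:smooth}
apply to both summands. In Proposition~\ref{pr:near} we replace the first term of $\cN(f)$ by
$\frac12\sum_\pm\|a^{1/2}wg_\pm\|_{L^2}^2$, where $g_\pm=\Lambda^{-1}F_\pm^*R^*f$. The rest is
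unchanged.

2. The Radon transform is an elliptic Fourier integral operator of order $-(d-1)/2$. Its
canonical relation is the graph of a local canonical transformation, which assigns to $(x,\xi)$
a covector at the hyperplane through $x$ with normal $\xi$. So the proof of
Lemma~\ref{le:egorov} applies. The later arguments use only that $\Sigma$ is a $d$-dimensional
submanifold of $\R^D$ with $D>d$.
\end{proof}

For $d=2$ and $s>s_0>1$, the second setting includes computerized tomography from an arbitrary
finite set of lines with arbitrary statistical weights.

\subsection{Discussion of the assumptions}
The results do not cover PAT with $y'(0)=0$ enforced when both ends of a geodesic are observed,
as for a closed surface. In particular they do not cover the numerical example of \cite{BSSZ}.
In that case the kernel of $P$ is singular off the diagonal, and Lemma~\ref{le:P} fails. We also
do not obtain a robust preconditioner for a prescribed sharp support, since
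Theorem~\ref{th:sharp} has an exceptional set and an accuracy that is only a small power of $h$.

The cost of the wave and elliptic solves is counted through their number, and their
discretization is not analyzed here. The constants in our proof grow rapidly as $\eps\to0$, so
the theorems are statements about asymptotic complexity. We have not implemented the method.

\end{document}
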